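# From Clipping to Sampling under Heavy-Tailed Data: Optimal Finite-Sum Rates without Uniform Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent finite-sum guarantees for clipped SGD under heavy-tailed data require all losses to share one smoothness constant. This excludes heavy-tailed features and nonsmooth losses. We remove the requirement and determine the optimal rate. Suppose that $N$ convex losses have $\nu$-Hölder gradients, $\nu\in[0,1]$, whose unknown constants have tail index $\alpha\in(1,2)$. Once the number of passes $K$ exceeds an absolute constant, the minimax optimization error is of order

$$N^{\frac1\alpha-1}K^{-\frac{1+3\nu}{2}-\frac1\alpha}+N^{-\frac{1+\nu}{2}}K^{-\frac{1+3\nu}{2}}.$$

The upper bound holds with high probability. It is attained by a method that samples a loss more often after its update has been heavily clipped, and that knows neither $\nu$, $\alpha$ nor the constants. The lower bound covers all randomized algorithms. It matches up to constants for fixed datasets, and up to logarithms for i.i.d. data.

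## 1. Introduction

Gradient clipping limits the influence of rare, extreme samples. In a data stream, such a sample is seen once. In a stored dataset it can be revisited, so a clipped update also tells the algorithm where to spend its effort. We study how much this information is worth.

Given samples $\xi_1,\dots,\xi_N$, we consider the empirical risk minimization problem

$$\min_{x\in\mathcal X}F_N(x):=\frac1N\sum_{i=1}^N f_i(x),\qquad f_i:=f(\cdot,\xi_i),\tag{1}$$

with minimizer $\widehat x$. A budget of $T=KN$ oracle calls is called $K$ passes.

Shestakov, Takáč and Gorbunov (2026, Theorem 3.2) analyze ClipSGD for (1) when every loss is convex and $L$-smooth. If the gradient at the population minimizer $x_\star$ has tail index $\alpha\in(1,2)$, their best tuned bound for $T\ge N$ is of order

$$N^{\frac1\alpha-\frac12}\,T^{-\frac12}=N^{\frac1\alpha-1}K^{-\frac12}.\tag{2}$$

The dependence on $N$ is displayed in the proof of their Lemma D.3. They leave high-probability guarantees and more general smoothness conditions open.

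Uniform smoothness is a strong restriction here. On a bounded domain it makes $\nabla f(x,\xi)-\nabla f(x_\star,\xi)$ bounded, so the heavy tail lies in a term independent of $x$, which one full gradient cancels. With heavy-tailed features this is no longer true. A loss can be flat at every point visited so far and very steep nearby, and the algorithm must discover such losses as it moves.

### 1.1. Contributions

- **Convergence without uniform smoothness.** Theorem 3.1 gives a high-probability, dimension-free guarantee for every dataset of convex Hölder losses. It assumes nothing about the gradients at $x_\star$, and the method needs only the diameter and the target accuracy.
- **Faster rates under heavy tails.** Corollary 3.2 improves (2) even for nonsmooth losses. Its heavy-tailed term is smaller by a factor $K^{1/\alpha}$ than the best earlier bounds we know for methods that are not given the individual constants.
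- **Matching lower bounds.** Theorem 3.4 shows that both terms of the rate are necessary.

| Losses with heavy-tailed constants | Earlier bound | Optimal rate (this paper) |
|---|---|---|
| Nonsmooth, $\nu=0$ | $N^{\frac1\alpha-1}K^{-\frac12}$ (SGD) | $N^{\frac1\alpha-1}K^{-\frac12-\frac1\alpha}+(NK)^{-\frac12}$ |
| Smooth, $\nu=1$ | $N^{\frac1\alpha-1}K^{-2}$ (variance reduction) | $N^{\frac1\alpha-1}K^{-2-\frac1\alpha}+N^{-1}K^{-2}$ |

## 2. Related work

**Clipping under heavy-tailed noise.** In the streaming model, the optimal convex rate $T^{1/\alpha-1}$ is attained with high probability by clipping (Sadiev et al., 2023; Liu, 2025), and in expectation without it (Fatkhullin et al., 2025). Nekrasova et al. (2026) replace the moment assumption by a tail bound of the kind used here. These analyses do not exploit repeated access to a sample.

**Finite-sum minimization.** With uniform sampling, accelerated variance reduction reaches error $\mathcal O(\max_iL_i/(NK^2))$ after a short initial phase (Song et al., 2020). Rodomanov et al. (2024) obtain a tuning-free extension to Hölder losses, in the spirit of Nesterov (2015). This is the closest earlier guarantee. It also depends on $\max_iL_i$, which grows as $N^{1/\alpha}$ under heavy tails.

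If the individual constants are supplied, importance sampling replaces their maximum by their mean (Zhao & Zhang, 2015; Lan et al., 2019). Our lower bound shows that this side information is essential. Schmidt et al. (2017) estimate the constants by doubling and sample accordingly, as a heuristic. Csiba et al. (2015) and Borsos et al. (2018) study other adaptive sampling rules.

**Dual and proximal methods.** Our inner update is the line-search step of dual coordinate ascent and block-coordinate Frank–Wolfe (Shalev-Shwartz & Zhang, 2013; Lacoste-Julien et al., 2013). The former paper also initializes the dual with a pass of SGD. Our initialization uses optimistic, scale-free online learning (Rakhlin & Sridharan, 2013; Orabona & Pál, 2018). The outer loop is the accelerated proximal point method (Güler, 1992), used as in Catalyst (Lin et al., 2015). Carmon et al. (2022) remove Catalyst's logarithmic overhead by a different argument from ours. The main new ingredients are the weight rule and its amortized analysis.

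**Lower bounds.** We use the chains and direct sums of Woodworth & Srebro (2016) and the smoothed maximum of Guzmán & Nemirovski (2015). Carmon et al. (2021) hide each link of a chain in one random component to study the maximal loss. Woodworth and Srebro observe that such a link has too little weight in an average. Heavy tails give it enough weight to determine the rate.

## 3. Main results

**Notation.** Norms are Euclidean, and $\mathrm{clip}_\lambda(v)=\min\{1,\lambda/\|v\|\}v$. An oracle call at $(i,x)\in[N]\times\mathcal X$ returns $f_i(x)$ and a fixed choice of subgradient $\nabla f_i(x)$. The letters $c,C$ denote positive absolute constants, and $C_\alpha$ depends only on $\alpha$.

**Assumptions.** The first two assumptions are in force throughout.

**Assumption 3.1** (Convexity and domain). *Each $f_i:\mathbb R^d\to\mathbb R$ is convex. The set $\mathcal X$ is convex and compact, with diameter at most $\Delta$.*

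**Assumption 3.2** (Sample-dependent regularity). *For some $\nu\in[0,1]$ there are finite numbers $L_i$ such that*

$$\|g-g'\|\le L_i\|x-x'\|^\nu\qquad\text{for all }x,x'\in\mathbb R^d,\ g\in\partial f_i(x),\ g'\in\partial f_i(x').$$

Here $0^0=1$. We write $\bar L=\frac1N\sum_iL_i$ and $\|L\|_2=(\sum_iL_i^2)^{1/2}$. For features $a_i$, least squares has $\nu=1$ and $L_i=\|a_i\|^2$. The hinge and logistic losses satisfy the assumption with $\nu=0$ and $L_i=\|a_i\|$.

**Assumption 3.3** (Heavy-tailed constants). *One of the following holds for all $r>0$.*

*(a) Fixed data: $\frac1N\#\{i:L_i>r\}\le(\ell/r)^\alpha$.*

*(b) Random data: the samples are i.i.d., $L_i=L(\xi_i)$, and $\mathbb P(L(\xi)>r)\le(\ell/r)^\alpha$.*

The setting of Shestakov et al. satisfies these assumptions with $\nu=1$, $\ell=L$ and every $\alpha$.

### 3.1. Convergence guarantees for convex functions

The method stores an affine minorant $m_i\le f_i$ and a weight $w_i$ for each sample. Put $\bar m=\frac1N\sum_im_i$ and $W=\sum_iw_i$.

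**Warm start.** Fix $x_0\in\mathcal X$ and compute $g=\frac1N\sum_i\nabla f_i(x_0)$. Visit the samples in a uniformly random order $i_1,\dots,i_N$. At time $t$, choose

$$p_t\in\arg\min_{x\in\mathcal X}\Big\{\Big\langle tg+\sum_{s<t}\zeta_s,x\Big\rangle+\frac{S_{t-1}}{2\Delta}\|x-x_0\|^2\Big\},$$

where $\zeta_t=\nabla f_{i_t}(p_t)-\nabla f_{i_t}(x_0)$ and $S_t=(\sum_{s\le t}\|\zeta_s\|^2)^{1/2}$. Let $m_{i_t}$ be the tangent of $f_{i_t}$ at $p_t$. This costs $2N$ calls.

---

**Algorithm 1** Clipping-driven sampling

**Input:** accuracy $\varepsilon>0$ and an integer $K\ge1$.

Run the warm start. Set $\mu=\frac{\varepsilon K^2}{6\Delta^2}$, $\tau=\frac{\varepsilon}{6K}$, $y_1=x_0$ and all $w_i=1$.

For each stage $k=1,\dots,K$, repeat the following step:

1. Set $x=\mathrm{proj}_{\mathcal X}(y_k-\nabla\bar m/\mu)$.
2. With probability $1/N$, perform a *test*: evaluate $F_N(x)$. If $F_N(x)-\bar m(x)\le\tau$, end the stage with $x_k=x$ and $y_{k+1}=x_k+\frac{k-1}{k+2}(x_k-x_{k-1})$.
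3. Draw $i$ with probability $w_i/W$ and compute
$$e_i=f_i(x)-m_i(x),\qquad h_i=\nabla f_i(x)-\nabla m_i,\qquad \theta_i=\min\Big\{1,\frac{\mu Ne_i}{\|h_i\|^2}\Big\},$$
with $\theta_i=1$ if $h_i=0$.
4. Update $m_i\leftarrow m_i+\theta_i\,(e_i+\langle h_i,\cdot-x\rangle)$.
5. If $\theta_iw_i<1$ and $e_i\ge w_i\tau/8$, double $w_i$.

**Output:** $x_K$.

---

Line 4 changes the stored gradient by $\mathrm{clip}_\lambda(h_i)$ with $\lambda=\mu Ne_i/\|h_i\|$. Line 5 compensates for strong clipping by more frequent sampling. Minorants and weights are kept between stages.

The **doubling method** runs Algorithm 1 afresh for $K=1,2,4,\dots$, aborts each run after $C_0NK$ calls, and returns the first completed output. Here $C_0$ is an absolute constant fixed in Appendix A.

Define

$$\Lambda_K=\frac{\varepsilon NK^{(1+3\nu)/2}}{12\Delta^{1+\nu}},\qquad q_i=\min\Big\{1,\Big(\frac{L_i}{\Lambda_K}\Big)^{\frac2{1-\nu}}\Big\},\qquad Q_K=\sum_{i=1}^Nq_i,$$

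where $q_i=\mathbf 1\{L_i>\Lambda_K\}$ if $\nu=1$. Thus $Q_K$ is a soft count of the samples above the level $\Lambda_K$.

**Theorem 3.1.** *Under Assumptions 3.1 and 3.2, let $K_\star$ be the smallest integer $K\ge1$ such that*

$$6N^{\frac{1-\nu}2}\bar L\le\Lambda_K\qquad\text{and}\qquad Q_K+\ln\Big(1+\frac{\Delta^{1+\nu}\|L\|_2}{N\varepsilon}\Big)\le K.\tag{3}$$

*Every output $x$ of the doubling method satisfies $F_N(x)-F_N(\widehat x)\le\varepsilon$. For every $\delta\in(0,1)$, with probability at least $1-\delta$ the method stops within $CN(K_\star+\ln(1/\delta))$ calls.*

Beyond its contribution to the mean and to the logarithm, an extreme sample therefore costs only a constant number of passes. The method does not use $\nu$, so the theorem holds for all admissible $\nu$ simultaneously.

### 3.2. Rates under heavy-tailed data

Set

$$\mathcal R(N,K)=\frac{\ell\Delta^{1+\nu}}{NK^{(1+3\nu)/2}}\left[\Big(\frac NK\Big)^{1/\alpha}+N^{\frac{1-\nu}2}\right].$$

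**Corollary 3.2.** *Let $\alpha\in(1,2)$, let $K\ge1$ be an integer, and take $\varepsilon=C_\alpha\mathcal R(N,K)$. The doubling method reaches accuracy $\varepsilon$ within $CN(K+\ln(1/\delta))$ calls:*

1. *with probability at least $1-\delta$ under Assumption 3.3(a);*
2. *with probability at least $1-\delta-C_\alpha N^{1-\alpha}$, over the data and the algorithm, under Assumption 3.3(b).*

**Comparison to ClipSGD.** For $\nu=0$, the heavy-tailed term is (2) divided by $K^{1/\alpha}$. After $N^{1-\alpha/2}$ passes the error is $\mathcal O(\ell\Delta/\sqrt T)$, with no hidden dependence on $N$. For $\nu=1$, that term is (2) divided by $K^{3/2+1/\alpha}$.

If all losses are $L$-smooth, the first condition in (3) can be met with $Q_K=0$. Theorem 3.1 then gives error $72L\Delta^2/(NK^2)$ in $\mathcal O(N(K+\ln(N/\delta)))$ calls, which is the known variance-reduction rate. Unlike ClipSGD, our method uses function values and $\mathcal O(Nd)$ memory.

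**Short budgets.** With less than a few passes, ClipSGD itself needs no smoothness. The following argument is standard, and we record it to cover every $T$.

**Proposition 3.3.** *Let the data be i.i.d., and let $G(\xi)=\sup_{x\in\mathcal X}\|\nabla f(x,\xi)\|$ satisfy $\mathbb P(G>r)\le(\sigma/r)^\alpha$ with $\alpha\in(1,2)$. Projected ClipSGD with level $\lambda=\sigma T^{1/\alpha}$ and step size $\Delta/\lambda$ has average iterate $\bar x^T$ satisfying*

$$\mathbb E[F_N(\bar x^T)-F_N(\widehat x)]\le C_\alpha\sigma\Delta T^{1/\alpha-1}.$$

Since $G\le\|\nabla f(x_\star,\xi)\|+L(\xi)\Delta^\nu$, the hypothesis follows from Assumption 3.3(b) and a tail bound of index $\alpha$ at $x_\star$.

### 3.3. Lower bounds

**Theorem 3.4.** *Let $\alpha\ge1$, $\nu\in[0,1]$, and let $N,K\ge1$ be integers. Let $\mathcal X$ be a ball of diameter $\Delta$ in a sufficiently large dimension, polynomial in $N$ and $K$. For every randomized algorithm making at most $KN$ calls:*

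1. *There is a dataset satisfying Assumptions 3.1, 3.2, 3.3(a) and $\bar L\le\ell$ on which the optimization error is at least $c\,\mathcal R(N,K)$ with probability at least $7/8$.*
2. *If $N\ge50$, there is a distribution satisfying Assumptions 3.1, 3.2 and 3.3(b) for which the error is at least $c\,\mathcal R(N,K)/\ln^3N$ with probability at least $3/4$.*

In these instances all gradients vanish at the minimizer. Without uniform smoothness, the tail at $x_\star$ therefore does not determine the rate.

The two theorems also settle the case where only the mean smoothness is controlled.

**Corollary 3.5.** *Consider datasets with $\nu=1$, unknown $L_i$ and $\bar L\le\ell$. For $\kappa=\ell\Delta^2/\varepsilon\ge C$, the dimension-free oracle complexity of reaching accuracy $\varepsilon$ with probability $3/4$ is*

$$\Theta\big(N\kappa^{1/3}+\sqrt{N\kappa}\big).$$

## 4. Conclusion

We determined the optimal multi-pass rate for convex finite sums whose regularity constants are heavy-tailed and unknown. The rate is attained by using clipping to decide which samples to revisit. Three questions remain open: closing the logarithmic gap for i.i.d. data, attaining the rate with $\mathcal O(N+d)$ memory, and bounding the population risk of the output.

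## A. Optimization bounds

We prove five lemmas and then Theorem 3.1. Throughout, $F^*=F_N(\widehat x)$ and $\Lambda=\Lambda_K$. Line 4 takes a convex combination of $m_i$ and a tangent, so $m_i\le f_i$ on $\mathbb R^d$ at all times. The parameters satisfy

$$\tau K^3=\mu\Delta^2,\qquad 2\Lambda=N\mu^{\frac{1+\nu}2}\tau^{\frac{1-\nu}2}.\tag{4}$$

**Lemma A.1.** *Let $X_1,\dots,X_n\in[0,1]$.*

*(i) If they are adapted and each has conditional mean at least $p$, then $\mathbb P(\sum_tX_t\le B)\le e^{B-np/2}$.*

*(ii) If they are independent and $\sum_t\mathbb EX_t\le s$, then $\mathbb P(\sum_tX_t>2s+\ln(1/\delta))\le\delta$.*

*Proof.* On $[0,1]$ we have $e^{-x}\le1-x/2$ and $e^x\le1+2x$. Apply Markov's inequality to $e^{-\sum X_t}$ and $e^{\sum X_t}$, respectively. ∎

**Lemma A.2** (Warm start). *After the warm start, $\Gamma:=F^*-\min_{\mathcal X}\bar m$ is nonnegative and $\mathbb E\Gamma\le5\Delta^{1+\nu}\|L\|_2/N$.*

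*Proof.* Nonnegativity follows from $\bar m\le F_N$. Let

$$\Psi_t(x)=\sum_{s\le t}\langle g+\zeta_s,x\rangle+\frac{S_t}{2\Delta}\|x-x_0\|^2.$$

The point $p_t$ minimizes $\Psi_{t-1}+\langle g,\cdot\rangle$ on $\mathcal X$. Hence, for $x\in\mathcal X$,

$$\Psi_t(x)\ge\Psi_{t-1}(p_t)+\langle g+\zeta_t,p_t\rangle+\frac{S_{t-1}}{2\Delta}\|x-p_t\|^2+\langle\zeta_t,x-p_t\rangle.$$

If $\zeta_t\neq0$, the last two terms sum to at least

$$-\Delta\min\Big\{\|\zeta_t\|,\frac{\|\zeta_t\|^2}{2S_{t-1}}\Big\}\ge-\frac{2\Delta\|\zeta_t\|^2}{\|\zeta_t\|+2S_{t-1}}\ge-2\Delta(S_t-S_{t-1}).$$

The final bound also holds if $\zeta_t=0$. Minimizing over $x$ and telescoping gives

$$\sum_t\langle g+\zeta_t,p_t-u\rangle\le\tfrac52\Delta S_N\qquad\text{for all }u\in\mathcal X.$$

Put $\tilde f_i=f_i-\langle\nabla f_i(x_0)-g,\cdot\rangle$. These functions average to $F_N$. Their tangents at the points $p_t$ have slopes $g+\zeta_t$ and average to $\bar m$. Therefore

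$$\min_{\mathcal X}\bar m\ge\frac1N\sum_t\tilde f_{i_t}(p_t)-\frac{5\Delta S_N}{2N}.$$

By optimality of $\widehat x$, there are $g_i^*\in\partial f_i(\widehat x)$ whose mean $\bar g^*$ satisfies $\langle\bar g^*,x-\widehat x\rangle\ge0$ on $\mathcal X$. Let $b_i=g_i^*-\nabla f_i(x_0)$, with mean $\bar b$. Since $b_i+g=b_i-\bar b+\bar g^*$, convexity gives $\tilde f_i(x)\ge\tilde f_i(\widehat x)+\langle b_i-\bar b,x-\widehat x\rangle$ on $\mathcal X$. Thus

$$\Gamma\le\frac{5\Delta S_N}{2N}+\frac1N\sum_t\langle\bar b-b_{i_t},p_t-\widehat x\rangle.$$

Given the past, $p_t$ is fixed and the mean of $b_{i_t}$ is the average over the $N-t+1$ unvisited indices. These indices form a uniform sample without replacement. The mean squared distance of their average from $\bar b$ is therefore at most $\sum_i\|b_i\|^2/(N(N-t+1))$.

Since $\sum_{j\le N}j^{-1/2}\le2\sqrt N$, the last term in the bound on $\Gamma$ has expectation at most $2\Delta(\sum_i\|b_i\|^2)^{1/2}/N$. Finally, $\|b_i\|\le L_i\Delta^\nu$ and $S_N\le\Delta^\nu\|L\|_2$. ∎

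For a completed stage $k$, write $r_k=y_k-x_k$, $v_k=x_k-x_{k-1}$ and $D_k=F_N(x_k)-F^*$. Set $v_0=0$.

**Lemma A.3** (Outer loop). *If stages $1,\dots,k$ are complete, then*

$$D_k\le\frac{6\mu\Delta^2}{k^2},\qquad\|v_k\|\le\frac{6\Delta}k,\qquad\sum_{j\le k}j^2\|r_j\|^2\le12\Delta^2.$$

*Proof.* At the end of stage $k$, the projection condition and the successful test give, for all $u\in\mathcal X$,

$$F_N(u)\ge\bar m(u)\ge F_N(x_k)-\tau+\mu\langle r_k,u-x_k\rangle.\tag{5}$$

Let $t_k=(k+1)/2$, $z_0=x_0$ and $z_k=x_{k-1}+t_kv_k$. The definition of $y_k$ gives $t_kr_k=z_{k-1}-z_k$. Add (5) at $u=x_{k-1}$ with weight $t_k(t_k-1)$ and at $u=\widehat x$ with weight $t_k$:

$$t_k^2D_k-t_k(t_k-1)D_{k-1}\le t_k^2\tau+\frac\mu2\Big(\|z_{k-1}-\widehat x\|^2-\|z_k-\widehat x\|^2-t_k^2\|r_k\|^2\Big).$$

We have $t_1=1$, $t_k(t_k-1)\le t_{k-1}^2$ and $\tau\sum_{j\le K}t_j^2\le\mu\Delta^2$. Summing yields

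$$t_k^2D_k+\frac\mu2\|z_k-\widehat x\|^2+\frac\mu2\sum_{j\le k}t_j^2\|r_j\|^2\le\frac32\mu\Delta^2.$$

The claims follow from $t_k\ge k/2$ and $t_k\|v_k\|\le\|z_k-\widehat x\|+\Delta\le3\Delta$. ∎

During stage $k$, define

$$\Phi_k=\min_{u\in\mathcal X}\Big\{F_N(u)+\frac\mu2\|u-y_k\|^2\Big\},\qquad V=\min_{u\in\mathcal X}\Big\{\bar m(u)+\frac\mu2\|u-y_k\|^2\Big\}.$$

Let $J=\Phi_k-V\ge0$, and let $J_k$ be its value at the start of the stage.

**Lemma A.4** (Initial gaps). *If stage $n\le K$ has started, then*

$$\sum_{k\le n}\ln(1+J_k/\tau)\le CK+\ln(1+\Gamma/\varepsilon).$$

*Proof.* We have $J_1\le\Gamma+\mu\Delta^2/2$, so $J_1/\tau\le6K\Gamma/\varepsilon+K^3$. This bounds the first term.

Let $k<n$ and $\beta_k=\frac{k-1}{k+2}$. Combine (5) with $\frac12\|u-y_{k+1}\|^2\ge\langle r_k,y_{k+1}-u\rangle-\frac12\|r_k\|^2$. At the start of stage $k+1$, this gives

$$V\ge F_N(x_k)-\tau+\mu\beta_k\langle r_k,v_k\rangle-\frac\mu2\|r_k\|^2.$$

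Also $\Phi_k\le F_N(x_k)+\frac\mu2\|r_k\|^2$. The identity $r_k+v_k=\beta_{k-1}v_{k-1}$ implies

$$-2\langle r_k,v_k\rangle=\|r_k\|^2+\|v_k\|^2-\beta_{k-1}^2\|v_{k-1}\|^2.$$

Together these facts give

$$J_{k+1}\le\Phi_{k+1}-\Phi_k+\tau+\frac{3\mu}2\|r_k\|^2+\frac{\mu\beta_k}2\Big(\|v_k\|^2-\beta_{k-1}^2\|v_{k-1}\|^2\Big).$$

Sum over $j\le k<n$, where $1\le j<n$. Since $\beta_k-\beta_{k+1}\beta_k^2\le6/k$,

$$\sum_{k=j+1}^nJ_k\le\Phi_n-\Phi_j+K\tau+\frac{3\mu}2\sum_{k=j}^{n-1}\|r_k\|^2+\frac\mu2\|v_{n-1}\|^2+3\mu\sum_{k=j}^{n-2}\frac{\|v_k\|^2}k.$$

Here $\Phi_j\ge F^*$ and $\Phi_n\le F^*+D_{n-1}+\frac\mu2\|v_{n-1}\|^2$. By Lemma A.3 and (4), the right side is at most $C\mu\Delta^2/j^2=C\tau K^3/j^2$.

Using $\ln(1+z)\le4z^{1/4}$ and Hölder's inequality,

$$\sum_{j<k\le\min\{2j,n\}}\ln(1+J_k/\tau)\le4j^{3/4}\big(CK^3/j^2\big)^{1/4}=\mathcal O(K^{3/4}j^{1/4}).$$

The sum over $j=1,2,4,\dots$ below $K$ is $\mathcal O(K)$. ∎

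At each step, define $e_i,h_i,\theta_i$ as in line 3 for every index, sampled or not. Call $i$ *flagged* if it meets both conditions of line 5.

**Lemma A.5** (Weights). *Every flagged index satisfies $\min\{1,e_i/(N\tau)\}\le q_i$. Under the first condition in (3), $W\le2N$ throughout the run.*

*Proof.* A flagged index has $e_i>0$ and $\theta_i<1/w_i\le1$, so $\mu Nw_ie_i<\|h_i\|^2$. Evaluate the nonnegative function $f_i-m_i$ at $x-th_i/\|h_i\|$. Assumption 3.2 gives

$$0\le e_i-t\|h_i\|+\frac{L_it^{1+\nu}}{1+\nu}.$$

Taking $t=2e_i/\|h_i\|$ and using $2^\nu\le1+\nu$, we obtain $\|h_i\|^{1+\nu}\le2L_ie_i^\nu$. Put $s_i=e_i/(N\tau)$. The two bounds on $\|h_i\|$ and (4) imply

$$w_i^{\frac{1+\nu}2}s_i^{\frac{1-\nu}2}<L_i/\Lambda.$$

The first claim follows because $w_i\ge1$. A flagged index also has $s_i\ge w_i/(8N)$, so $w_i<3N^{(1-\nu)/2}L_i/\Lambda$. Only flagged weights are doubled. Hence $w_i\le1+6N^{(1-\nu)/2}L_i/\Lambda$ at all times. Sum over $i$ and use (3). ∎

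**Proof of Theorem 3.1.** Lemma A.3 gives $D_K\le\varepsilon$, so every output is correct. Both conditions in (3) persist as $K$ grows. Consider an uninterrupted run with $K\ge K_\star$, and condition on its warm start.

The current point $x$ attains the minimum defining $V$. By strong convexity, updating $m_i$ produces a new value $V^+$ with

$$V^+-V\ge\min_{u\in\mathbb R^d}\Big\{\frac\mu2\|u-x\|^2+\frac{\theta_i}N\big(e_i+\langle h_i,u-x\rangle\big)\Big\}=\frac{\theta_ie_i}N-\frac{\theta_i^2\|h_i\|^2}{2\mu N^2}\ge\frac{\theta_ie_i}{2N}.\tag{6}$$

In particular, $J$ never increases within a stage. With $\bar e=\frac1N\sum_ie_i=F_N(x)-\bar m(x)$, we also have $J\le\bar e$.

We assign each step a progress variable $X\in[0,1]$. There are three cases, determined by the state before the step.

*Case 1: $\bar e\le\tau$.* Let $X=1$ if a test is performed, and $X=0$ otherwise. Its conditional mean is $1/N$. A test ends the stage, so these variables sum to at most $K$.

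*Case 2: $\bar e>\tau$ and $\frac1N\sum_{i\text{ flagged}}e_i\ge\bar e/4$.* Lemma A.5 gives $\sum_{i\text{ flagged}}q_i\ge1/4$. Let $X=q_i/w_i$ if the sampled index $i$ is flagged, and $X=0$ otherwise. Its conditional mean is at least $1/(4W)\ge1/(8N)$. Each contribution of $i$ doubles $w_i$, so these variables sum to at most $2Q_K$.

*Case 3: neither case holds.* Indices with $e_i<w_i\tau/8$ contribute at most $W\tau/(8N)<\bar e/4$ to $\bar e$. Flagged indices contribute less than $\bar e/4$. Hence indices with $\theta_iw_i\ge1$ contribute at least $\bar e/2$.

Let $X=(V^+-V)/(\tau+J)$, which is at most $1$ because $V^+\le\Phi_k$. By (6) and $\tau+J\le2\bar e$, its conditional mean is at least

$$\frac1{2\bar e}\sum_i\frac{w_i}W\cdot\frac{\theta_ie_i}{2N}\ge\frac1{8W}\ge\frac1{16N}.$$

If $J^+$ is the new gap, then $X\le\ln\frac{\tau+J}{\tau+J^+}$. These variables therefore sum to at most $\ln(1+J_k/\tau)$ in stage $k$.

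By Lemma A.4, the total progress along any complete or partial run is at most

$$B=CK+2Q_K+\ln(1+\Gamma/\varepsilon).$$

Set $X=1$ after termination, and let $\delta'=e^{-K}/3$. Each of the following statements fails with probability at most $\delta'$.

- By Lemma A.1(i), the run ends within $n=\lceil32N(B+\ln(1/\delta'))\rceil$ steps.
- By Lemma A.1(ii), the first $n$ steps contain at most $2n/N+\ln(1/\delta')$ tests.
- By Lemma A.2 and Markov's inequality, $\Gamma\le5\Delta^{1+\nu}\|L\|_2/(N\delta')$. Then (3) gives $B=\mathcal O(K)$.

A step costs at most one call, plus $N$ calls if it includes a test. Thus, for an absolute constant $C_0$, the run finishes within $C_0NK$ calls with probability at least $1-e^{-K}$.

Apply this to the first power of two $K\ge\max\{K_\star,\ln(1/\delta)\}$. All runs up to and including this one cost at most $2C_0NK$ calls. ∎

## B. Combining optimization and tail bounds

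Under Assumption 3.3(a), let $L$ have the empirical distribution of the $L_i$. Under (b), let $L=L(\xi)$. For $\alpha\in(1,2)$, integrating the tail gives

$$\mathbb EL\le\frac{\alpha\ell}{\alpha-1},\qquad\psi(b):=\mathbb E\min\{1,L^2/b^2\}\le\frac2{2-\alpha}\Big(\frac\ell b\Big)^\alpha.\tag{7}$$

**Proof of Corollary 3.2.** Choose $A$ with $A\ge6(2\alpha-1)/(\alpha-1)$ and $A^\alpha\ge4/(2-\alpha)$. Take $\varepsilon=12A\,\mathcal R(N,K)$. Then

$$\Lambda_K=A\ell\Big[(N/K)^{1/\alpha}+N^{(1-\nu)/2}\Big],\qquad\psi(b)\le\tfrac12(A\ell/b)^\alpha.$$

We use two observations. First, $q_i\le\min\{1,L_i^2/\Lambda_K^2\}$. Second, $\|L\|_2>b$ implies $\sum_i\min\{1,L_i^2/b^2\}\ge1$.

*Fixed data.* The first condition in (3) follows from (7). The observations give $Q_K\le K/2$ and $\|L\|_2\le A\ell N^{1/\alpha}$. The logarithm in (3) is then at most $\ln(1+K^3)$. Since $\Lambda_K$ increases and $Q_K$ does not increase with $K$ at fixed $\varepsilon$, we get $K_\star=\mathcal O(K)$. Apply Theorem 3.1.

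*Random data.* Truncation at $\ell N$ and Chebyshev's inequality give

$$\mathbb P(\bar L>\mathbb EL+\ell)\le N\,\mathbb P(L>\ell N)+N\psi(\ell N)\le C_\alpha N^{1-\alpha}.$$

Outside this event, the first condition in (3) holds. By Lemma A.1(ii), $Q_K\le K+\ln(4/\delta)$ except with probability $\delta/4$. By the second observation and Markov's inequality, $\|L\|_2\le A\ell(N/\delta)^{1/\alpha}$ except with probability $\delta/2$.

On the remaining event, the logarithm in (3) is at most $\ln(1+K^3/\delta)$, so $K_\star=\mathcal O(K+\ln(1/\delta))$. Apply Theorem 3.1 with failure probability $\delta/4$. ∎

**Proof of Proposition 3.3.** Clipping changes $\nabla f_i(x)$ by at most $(G(\xi_i)-\lambda)_+$ in norm. For a fixed dataset, the projected subgradient inequality with step size $\gamma$ therefore bounds the expected error by

$$\frac{\Delta^2}{2\gamma T}+\frac1N\sum_i\Big[\frac\gamma2\min\{G(\xi_i),\lambda\}^2+\Delta(G(\xi_i)-\lambda)_+\Big].$$

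Average over the data and set $\gamma=\Delta/\lambda$. The claim follows from

$$\mathbb E\min\{G,\lambda\}^2\le\frac{2\lambda^2}{(2-\alpha)T},\qquad\mathbb E(G-\lambda)_+\le\frac\lambda{(\alpha-1)T}.\qquad∎$$

**Proof of Corollary 3.5.** The first condition in (3) holds when $K^2\ge72\kappa/N$. Moreover, $Q_K\le N\bar L/\Lambda_K\le12\kappa/K^2$. The logarithm is at most $\ln(1+\kappa)$ because $\|L\|_2\le N\bar L$. Hence $K_\star=\mathcal O(\kappa^{1/3}+\sqrt{\kappa/N})$.

For the converse, apply Theorem 3.4(1) with $\alpha=1$, where $\mathcal R(N,K)=\ell\Delta^2(K^{-3}+N^{-1}K^{-2})$. ∎

## C. Lower bounds

**Proof of Theorem 3.4.** We give one random instance for each term of $\mathcal R$.

**Hidden coordinates.** Let $T=KN$ and $H=32K$. Both instances have $M$ chains of $H$ nodes, with $M=1$ or $M=N$. Each node owns a separate block of $P$ coordinates. One coordinate of each block is secret, chosen uniformly and independently. The *value* of a node at $x$ is its secret coordinate of $x$.

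Let $\mathcal X$ be the ball of radius $\Delta/2$ around the origin in $\mathbb R^{MHP}$, and set

$$a=\frac\Delta{2\sqrt{MH}},\qquad\rho=\frac a{8H}.$$

The point with all secret coordinates equal to $a$ and all others zero lies in $\mathcal X$. All losses below are nonnegative and vanish there, so $F^*=0$.

We will define simulated oracles whose answers depend on a secret only after its node is declared *revealed*. Treat the output as query $T+1$. Let $\mathcal G$ be the event that, at each simulated query, every node not revealed earlier has value in $(-\rho,\rho)$.

Fix a node and condition on all randomness except its secret. Up to and including the query that reveals it, the query points do not depend on that secret. A point of $\mathcal X$ has at most $64MH^3$ coordinates of magnitude at least $\rho$. A union bound gives

$$\mathbb P(\mathcal G^c)\le(T+1)MH\cdot\frac{64MH^3}P\le\frac1{20}$$

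for a suitable $P$ polynomial in $N$ and $K$.

**The heavy-tailed term.** Suppose $K\le N/64$ and take $M=1$. Write $u_1,\dots,u_H$ for the node values and put $u_0=a$. Independently choose a uniformly random injection $\pi:[H]\to[N]$. With $L_*=\ell(N/H)^{1/\alpha}$, define

$$f_{\pi(j)}(x)=\frac{L_*}{2(1+\nu)}\,(u_{j-1}-u_j-2\rho)_+^{1+\nu},$$

and let all other losses be zero. Each nonzero loss satisfies Assumption 3.2 with constant $L_*$. Since $H=N(\ell/L_*)^\alpha$, Assumption 3.3(a) holds and $\bar L\le\ell$.

Suppose nodes $1,\dots,j-1$ are revealed. The simulated oracle reveals node $j$ when $\pi(j)$ is next queried. It answers truthfully for indices $\pi(s)$ with $s$ revealed, including a node revealed by the current query. For all other indices it returns value and gradient zero.

On $\mathcal G$, every loss $f_{\pi(s)}$ with $s>j$ vanishes near the query point. The simulated and true interactions therefore coincide on $\mathcal G$.

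Call the queries after the revelation of node $j-1$, through that of node $j$, round $j$. Extend the interaction beyond time $T$ by cycling through the indices. Condition on the algorithm's randomness, the secrets and $\pi(1),\dots,\pi(j-1)$. The sequence of indices tried in round $j$ is then fixed until it hits $\pi(j)$, which is uniform on at least $N/2$ indices. So the round lasts more than $N/4$ queries with conditional probability at least $1/2$.

If all $H$ rounds finish by time $T$, at most $4K$ of them are this long. By Chebyshev's inequality, this has probability at most

$$\mathbb P\big(\mathrm{Bin}(32K,\tfrac12)\le4K\big)\le\tfrac1{18}.$$

Thus, with probability at least $7/8$, the output has $|u_H|<\rho$. In that case $\sum_j(u_{j-1}-u_j-2\rho)\ge a/2$, and Jensen's inequality gives

$$F_N\ge\frac{L_*a^{1+\nu}}{16NH^\nu}\ge c\,\frac{\ell\Delta^{1+\nu}(N/K)^{1/\alpha}}{NK^{(1+3\nu)/2}}.\tag{8}$$

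**The second term.** For any $K$, take $M=N$, and let $u^{(i)}\in\mathbb R^H$ be the values of chain $i$. For $j\le H$, define

$$\varphi_j(v)=\max\Big\{0,\max_{s\le j}(a-4\rho s-v_s)\Big\},\qquad\tilde\varphi_j(u)=\min_v\Big\{\varphi_j(v)+\frac{\|u-v\|^2}{2\rho}\Big\}.$$

The function $\varphi_j$ is convex and $1$-Lipschitz. The minimum is therefore attained within distance $\rho$ of $u$, and $\nabla\tilde\varphi_j$ is $1/\rho$-Lipschitz with norm at most $1$. Since $\min\{2,t/\rho\}\le2(t/\rho)^\nu$, the losses

$$f_i(x)=\tfrac12\ell\rho^\nu\tilde\varphi_H(u^{(i)})$$

satisfy Assumptions 3.2 and 3.3(a) with $L_i=\ell$.

At the $j$th query to index $i$, for $j\le H$, the simulated oracle reveals node $j$ of chain $i$ and answers with $\tilde\varphi_j$ in place of $\tilde\varphi_H$. Later queries to $i$ are answered truthfully.

Suppose $|u_s|<\rho$ for all $s\ge j$ and $\|v-u\|\le\rho$. Then the $j$th affine piece at $v$ exceeds every later piece. Hence $\tilde\varphi_j=\tilde\varphi_H$ on this open set of $u$, and the two interactions again coincide on $\mathcal G$.

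At most $T/H=N/32$ chains have their last node revealed. On $\mathcal G$, every other chain satisfies $\tilde\varphi_H\ge a/2-2\rho\ge a/4$ at the output. Therefore

$$F_N\ge\frac{\ell\rho^\nu a}{16}\ge c\,\frac{\ell\Delta^{1+\nu}}{N^{(1+\nu)/2}K^{(1+3\nu)/2}}.\tag{9}$$

If $K>N/64$, the first term of $\mathcal R$ is at most $64$ times the second, so (9) suffices. Otherwise use the larger of (8) and (9). Averaging over the random instance gives one fixed dataset, which proves part 1.

**Independent samples.** Let $n=\lfloor N/(8\ln(8N))\rfloor\ge1$ and $K'=\lceil KN/n\rceil$. The given algorithm induces an algorithm for datasets of size $n$: draw $N$ indices independently and uniformly from $[n]$, and run it on the resulting sample. This uses at most $K'n$ calls.

Take a hard dataset for the induced algorithm from part 1, with objective $F_n$. The uniform distribution on this dataset satisfies Assumption 3.3(b).

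By the Chernoff bound, every loss is drawn at least $N/(2n)$ times, except with probability $ne^{-N/(8n)}\le1/8$. The losses are nonnegative and share a zero. On this event, $F_N\ge F_n/2$ and both objectives have minimum zero. With probability at least $3/4$, the error is therefore at least

$$\tfrac c2\,\mathcal R(n,K')\ge c'(n/N)^3\,\mathcal R(N,K)\ge c''\,\mathcal R(N,K)/\ln^3N,$$

where $c',c''$ are absolute constants. This proves part 2. ∎
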